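# Critical points of the link and optimal rates beyond root-$n$ in functional nonlinear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the root-$n$ theory of functional nonlinear mixed effects models can be improved in a two-group model whose group effect is additive and has no random counterpart. The random effect is a stationary Gaussian process of Matérn-type smoothness $\nu>1$. The link is a polynomial or a periodic analytic function whose most degenerate critical point has order $k\ge2$. Each group has $n$ subjects, observed with Gaussian noise at $M$ equispaced locations. With $a=\nu+k-1$, we prove that one subject carries Fisher information of exact order $M^{2a/(2a+1)}$ about each nonzero Lipschitz direction of the group effect. The detection boundary along such a direction is $n^{-1/2}M^{-a/(2a+1)}$. We also find the minimax pointwise estimation rate over Hölder classes, without logarithmic loss, when $\nu\ne k-3/2$ and $M$ grows more slowly than an explicit power of $n$. The lower bounds hold when the law of the random effect is known. The upper bounds use the link and the smoothness classes, but neither the latent mean nor the latent covariance.

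**MSC2020 subject classifications:** 62G08, 62G10, 62C20, 62R10.

**Keywords and phrases:** Detection boundary, Fisher information, functional random effect, level crossing, minimax lower bound.

## 1. Introduction

Imaging studies record each subject at many locations, and a finer grid is often cheaper than a larger cohort. Measurements on one subject share a random effect, however. It is therefore important to know when a finer grid stops improving inference on population effects.

Kong, Luo, Xie, Zhu and Zhu [8] studied the functional nonlinear mixed effects model

$$y_{i,j}(s)=f(\beta(s)+b_i(s),x_{i,j})+\varepsilon_{i,j}(s), \tag{1}$$

with Gaussian random effect functions, a bounded number of visits per subject, and a common grid of $M$ locations. They established a root-$n$ limit theorem for the fixed effect functions. Their Theorem 3.4 states that their global test detects alternatives of size $n^{-\kappa/2}$ for every $\kappa\in[0,1)$. Neither rate improves with $M$.

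Existing optimality theory points to the same barrier. For an additive random process on a common grid, Cai and Yuan [2] obtained the minimax rate $M^{-\alpha}+n^{-1/2}$ for an $\alpha$-smooth mean. Berger, Hermann and Holzmann [1] obtained the sharp supremum norm rate, which also contains $n^{-1/2}$. Li's lower bound for generalized repeated measurements [9] likewise has a term that replication within subjects cannot reduce. For finite-dimensional random effects, Nie [10] showed that a fixed effect without a random counterpart can benefit from growing cluster sizes. A functional random effect, in contrast, has a new degree of freedom at every location. Ray and Schmidt-Hieber [11] showed that irregular points of a link change the local rate for recovering one function, in a model without random effects.

We show that a critical point of the link can remove the barrier, and we determine by how much. Consider

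$$y_i(s_m)=x_i\beta(s_m)+g(\phi_i(s_m))+\varepsilon_i(s_m),\qquad \phi_i=\mu+b_i, \tag{2}$$

where $s_m=(m-1)/(M-1)$ for $1\le m\le M$. There are $n$ treated subjects with $x_i=1$ and $n$ controls with $x_i=0$. This is model (1) with two fixed effect functions, $\beta$ and $\mu$, of which only $\mu$ has a random counterpart. The data analysis in [8] also uses fixed effects without random counterparts. We treat one visit per subject and cover several visits in Remark 3.5.

The *order* of a critical point $u_0$ of $g$ is the least $j\ge2$ with $g^{(j)}(u_0)\neq0$. Let $k$ be the largest order, let $\nu>1$ be the smoothness of $b_i$, and put

$$a=\nu+k-1,\qquad \mathcal J_M=M^{2a/(2a+1)}.$$

Under the assumptions of Section 3 we make three contributions. First, the Fisher information per subject in any nonzero Lipschitz direction of $\beta$ has exact order $\mathcal J_M$. Second, the detection boundary for $H_0:\beta\equiv0$ along such a direction is $(n\mathcal J_M)^{-1/2}$, however $n$ and $M$ tend to infinity. Third, we find the minimax pointwise rate for $\alpha$-Hölder $\beta$. When $\nu>k-3/2$ and $M=o(n^{(2a+1)\max(1,\alpha/a)})$, it is

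$$M^{-\alpha}+(nM)^{-\frac{\alpha}{2\alpha+1}}+\min\Big\{\big(nM^{\frac{2a-1}{2a+1}}\big)^{-\frac12},\ \big(nM^{\frac{2a}{2a+1}}\big)^{-\frac{\alpha}{2\alpha+1}}\Big\}. \tag{3}$$

To our knowledge, these rates are new.

The exponent has a simple explanation. Suppose that $\phi_i$ crosses a critical point of order $k$ at $s_0$. Within distance $h$ of $s_0$, the rough part of $\phi_i$ has size $h^\nu$ and is multiplied by $g'(\phi_i)=O(h^{k-1})$. Thus $g(\phi_i)$ has smoothness $a$ at $s_0$, and its value there is known. Each crossing acts as a measurement of $\beta(s_0)$ with error $M^{-a/(2a+1)}$. Our lower bound shows that the rest of the curve supplies no information of larger order.

The phenomenon is related to fast location estimation for densities with singularities [7]. Here every observation has a smooth density, and the singularity emerges only through smoothing along the curve. Our proofs use several familiar ideas: the entropy identity for predictable Gaussian shifts [3], voting as in the Hough transform [4], symmetrization by between-group differences [5], and Huber's estimator [6].

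Section 2 describes the procedures, Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Methodology

After translating $\mu$ and the responses by known constants, we take $0$ to be a critical point of order $k$ with $g(0)=0$. The tuning constants $A,A_1,A_2,N_0$ and $H_0$ are fixed in the Appendix. They depend only on $g$ and the parameters of the smoothness classes.

A *dyadic length* is a number $h=2^{-j}$ with $j\ge0$. Its *cells* are the intervals $[lh,(l+1)h)$ that partition $[0,1]$, the last one being closed. Let $w$ be the largest dyadic length not exceeding $M^{-1/(2a+1)}$, and put

$$\tau=(Mw)^{-1/2}\asymp w^a\asymp \mathcal J_M^{-1/2},\qquad \eta=\tau^{1/k},\qquad t=A\tau .$$

Note that $\eta\asymp w^{1+(\nu-1)/k}=o(w)$. We call a function $z$ *flat on a cell* $I$ if

$$\mathrm{Leb}\{s\in I:|z(s)|\le t\}\ge\eta/A .$$

Fix an integer $r\ge\nu(a+1)$. For estimation we also require $r\ge\alpha$. On each cell of length $h$, let $\Pi_hy$ be the least squares polynomial of degree at most $r$ fitted to the grid values of $y$ in that cell. After rescaling, the normalized Gram matrix is a Riemann sum for a positive definite matrix. Hence there is a dyadic $h_{\min}\asymp1/M$ such that, for $h\ge h_{\min}$,

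$$\Pi_hy(s)=\sum_m\kappa_m(s)y(s_m),\qquad|\kappa_m(s)|\le C/(Mh), \tag{4}$$

where the sum is over the grid points in the cell containing $s$.

Let $\Psi_\varsigma(x)=\max\{-2\varsigma,\min(x,2\varsigma)\}$. The *Huber estimate at scale* $\varsigma$ from $\xi_1,\dots,\xi_B$ is the midpoint of the zero set of $x\mapsto\sum_b\Psi_\varsigma(\xi_b-x)$.

### 2.1. Estimation procedure

Define

$$\ell(h)=\min\big[1,\max\{w,(Mh^{2\nu+1})^{-1/(2k-2)}\}\big],\qquad e(h)=\{nMh\,\ell(h)\}^{-1/2}. \tag{5}$$

For $h\ge w$ we have $\ell(h)\asymp w$. For $h\le w$ the inner maximum equals its second argument. Let $h_*$ be the largest dyadic $h\in[h_{\min},H_0]$ with $h^\alpha\le e(h)$, or $h_{\min}$ if there is none. Put $H=\max(h_*,w)$.

To estimate $\beta(s_*)$, let $I$ be the cell of length $H$ containing $s_*$. Split each group into two halves of size $\lfloor n/2\rfloor$. The procedure has three steps.

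In the first step, we divide the first half of each group into batches of $1/H$ subjects, discarding any remainder. Let $\mathcal P$ be the space of polynomials of degree at most $r$ on $I$. Its volume is Lebesgue measure on the coefficients after $I$ is rescaled to $[0,1]$. For each batch, form

$$\Theta=\{\theta\in\mathcal P:\ \Pi_wy_i-\theta\text{ is flat on }I\text{ for at least }N_0\text{ subjects of the batch}\}.$$

If $0<\mathrm{vol}(\Theta)<\infty$, draw $\hat\theta$ uniformly from $\Theta$, independently across batches. Otherwise let $\hat\theta$ be the $L^2(I)$ projection onto $\mathcal P$ of the batch's first smoothed curve. Pair treated with control batches, and take the treated minus control difference of $\hat\theta(s_*)$ in each pair. Let $\hat\beta_H$ be the Huber estimate at scale $A_1\tau$ from these differences.

In the second step, which is needed only if $h_*<w$, we estimate the details

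$$\nabla_h\beta=\Pi_h\beta(s_*)-\Pi_{2h}\beta(s_*),\qquad h\text{ dyadic},\quad h_*\le h<w .$$

For each such $h$, divide the second half of each group into batches of $\lceil1/\ell(h)\rceil$ subjects. Call subject $i$ *eligible* if

$$|\Pi_wy_i(s_*)-x_i\hat\beta_H|\le A_2\,\ell(h)^k .$$

In each batch, record $\nabla_hy_i$ for the first eligible subject, or for the first subject if none is eligible. Let $\widehat\nabla_h$ be the Huber estimate at scale $\varsigma_h=2A_2(Mh)^{-1/2}$ from the paired differences.

In the third step, we set $\hat\beta(s_*)=\hat\beta_H+\sum_{h_*\le h<w}\widehat\nabla_h$.

### 2.2. Inference procedure

For each dyadic cell $I$ and each nonzero integer $R$, define

$$F_{I,R}(y)=\int_0^1 1\{\Pi_wy-xRt\text{ is flat on }I\}\,dx,\qquad F_{I,0}(y)=\Phi\{\Pi_wy(\inf I)\},$$

where $\Phi$ is the standard normal distribution function. List these statistics as $F_1,F_2,\dots$, ordering the pairs $(I,R)$ in a way that does not depend on $n$ or $M$. Let $\bar F_j^{(1)}$ and $\bar F_j^{(0)}$ be the treated and control averages. At level $\alpha_0\in(0,1)$, reject $H_0:\beta\equiv0$ if

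$$\big|\bar F_j^{(1)}-\bar F_j^{(0)}\big|>\{n^{-1}\log(2^{j+1}/\alpha_0)\}^{1/2}\quad\text{for some }j\le n. \tag{6}$$

## 3. Asymptotic properties

Let $\mathcal H(\alpha,L)$ consist of the functions whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last being Hölder of order $\alpha-\lceil\alpha\rceil+1$ with constant $L$.

**Assumption 3.1.** The link $g$ is a nonconstant polynomial or a nonconstant periodic real analytic function, and $g'$ has a real zero.

**Assumption 3.2.** For given $\nu>1$ and $K\ge1$, the $b_i$ are independent copies of a centered stationary Gaussian process on $\mathbb R$ whose spectral density $S$ satisfies

$$K^{-1}\le(1+|\omega|)^{2\nu+1}S(\omega)\le K .$$

The function $\mu$ belongs to $\mathcal H(\nu,K)$ on $\mathbb R$. The errors are independent $N(0,\sigma^2)$ variables, independent of the $b_i$, and $K^{-1}\le\sigma\le K$. We write $\mathcal N$ for the set of such triples $(S,\mu,\sigma)$.

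**Remark 3.1.** Assumption 3.1 covers the links in the first two simulation models of [8]. Assumption 3.2 includes the Matérn family with smoothness $\nu$, but imposes no parametric form.

Let $P_\beta$ be the law of one treated subject's data, so that a control has law $P_0$. Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, let $d\not\equiv0$ be Lipschitz on $[0,1]$. There are $c,C>0$ such that, for all sufficiently large $M$, uniformly over $\rho>0$ and $\mathcal N$,*

$$c\min(1,\rho^2\mathcal J_M)\le\mathrm{Hel}^2(P_{\rho d},P_0)\le C\min(1,\rho^2\mathcal J_M).$$

*In particular, the Fisher information for $\rho$ in the family $\{P_{\rho d}\}$ has exact order $\mathcal J_M$.*

**Remark 3.2.** The exponent of $M$ is $1-1/(2\nu+2k-1)$. It exceeds $4/5$, and it tends to the value $1$ of a model without random effects as $\nu$ or $k$ grows.

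**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, let $n,M\to\infty$ in any manner, and consider the alternatives $\beta=\rho d$ with $\rho=\rho_{n,M}>0$.*

*(i) The test (6) has level at most $\alpha_0$. If $d\not\equiv0$ is continuous and $n\mathcal J_M\rho^2\to\infty$, its power tends to one uniformly over $\mathcal N$.*

*(ii) If $d$ is Lipschitz and $n\mathcal J_M\rho^2\to0$, then the power minus the size of every test tends to zero, even when $d$ and $(S,\mu,\sigma)$ are known.*

**Remark 3.3.** In model (2), the threshold $n^{-1/2}$ approached in Theorem 3.4 of [8] can therefore be lowered by the factor $M^{-a/(2a+1)}$, and by no more.

For estimation, define

$$\mathcal R_{n,M}=M^{-\alpha}+\sup_{0<h\le1}\min\{h^\alpha,e(h)\},\qquad\vartheta=(2a+1)\max(1,\alpha/a).$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, fix $\alpha,L>0$.*

*(i) There is $c>0$ such that, for all $n$, all sufficiently large $M$, every known triple in $\mathcal N$, and every possibly randomized estimator $\tilde\beta$,*

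$$\sup_{s\in[0,1]}\ \sup_{\beta\in\mathcal H(\alpha,L)}\mathrm{pr}\{|\tilde\beta(s)-\beta(s)|\ge c\,\mathcal R_{n,M}\}\ge1/4 .$$

*(ii) Let $M\to\infty$ and $M=o(n^\vartheta)$. If $\nu\neq k-3/2$, the estimator of Section 2.1 satisfies*

$$\lim_{x\to\infty}\ \limsup_{n,M}\ \sup_{\mathcal N}\ \sup_{s\in[0,1]}\ \sup_{\beta\in\mathcal H(\alpha,L)}\mathrm{pr}\{|\hat\beta(s)-\beta(s)|>x\,\mathcal R_{n,M}\}=0 .$$

*If $\nu=k-3/2$, the same holds with $\mathcal R_{n,M}\log M$ in place of $\mathcal R_{n,M}$.*

*(iii) If $\nu\ge k-3/2$, then $\mathcal R_{n,M}$ has the order (3).*

**Remark 3.4.** The condition $M=o(n^\vartheta)$ ensures that $nH\to\infty$, so that many latent curves cross the critical point within the smoothing window. Since $\vartheta>5$, it allows every $M\le n^5$. We do not claim that the lower bound is attained on denser grids. The estimator is randomized and requires $\alpha$, $\nu$ and $K$. Its purpose is to establish the rate.

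**Remark 3.5.** The three theorems also hold with a fixed number of visits, $y_{i,j}=x_i\beta+g(\mu_j+b_{i,j})+\varepsilon_{i,j}$, and independent errors. Here $(b_{i,j})_j$ must be stationary Gaussian, and the eigenvalues of its spectral density matrix must obey the bounds in Assumption 3.2. The procedures use the first visit only. In the proof of Lemma A.1, one shifts each coordinate separately and orders the Gaussian variables by location. Nothing else changes.

## 4. Examples

### 4.1. Cubic links

The links $1+0.1(u+2)^3$ and $5\sin^3u$ from [8] both have $k=3$. Use either in model (2), with $\alpha=2$ and $\nu>3$. These values match the two derivatives of the fixed effects and three derivatives of the random effects assumed in [8].

Then $a>5$, so the detection boundary lies below $n^{-1/2}M^{-5/11}$. The last term of (3) is at most $n^{-1/2}M^{-9/22}\le(nM)^{-2/5}$. For $M\to\infty$ with $M\le n^{11}$, the minimax rate is therefore

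$$M^{-2}+(nM)^{-2/5}.$$

This is the rate that would be available if every $\phi_i$ were observed.

### 4.2. Smoother fixed effects

Let $\alpha>a$, $\nu>k-3/2$ and $M\asymp n^x$. Comparing the terms of (3) gives four regimes.

| Range of $x$ | Minimax rate |
|---|---|
| $0<x\le\frac1{2\alpha}$ | $M^{-\alpha}$ |
| $\frac1{2\alpha}\le x\le\frac{2a+1}{4\alpha+1-2a}$ | $(nM)^{-\alpha/(2\alpha+1)}$ |
| $\frac{2a+1}{4\alpha+1-2a}\le x\le\frac{2a+1}{2\alpha+1-2a}$ | $\{nM^{(2a-1)/(2a+1)}\}^{-1/2}$ |
| $\frac{2a+1}{2\alpha+1-2a}\le x<\vartheta$ | $\{nM^{2a/(2a+1)}\}^{-\alpha/(2\alpha+1)}$ |

The rate in [2] stops improving at $x=1/(2\alpha)$. For larger $x$, the rates above are all $o(n^{-1/2})$.

### 4.3. Cases without a gain

Let $d\in C^\infty$. Inequality (12) below shows that shifting a Gaussian process satisfying Assumption 3.2 by $\rho d$ costs at most $C\rho^2$ in Kullback–Leibler divergence, for every $M$. Consequently $n^{-1/2}$ cannot be improved if $g$ is affine and nonconstant. The same is true if $\beta$ has its own independent random effect satisfying Assumption 3.2.

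The gain also cannot be read from the covariance of the responses. For $g(u)=u^3$, $\mu=0$ and unit latent variance, the covariance of $g(\phi)$ is $9\Sigma^b(s,s')+6\Sigma^b(s,s')^3$, where $\Sigma^b$ is the covariance of $b$. This kernel dominates $9\Sigma^b$. A Gaussian random effect with the same covariance therefore gives bounded information, whereas $g(\phi)$ gives information of order $\mathcal J_M$.

## Appendix

Throughout, $M$ is sufficiently large. The positive constants $c,C$ may change from line to line. They are uniform over $\mathcal N$ and do not depend on $n$, $M$, locations or scales. We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}\le\mathrm{KL}^{1/2}$ and $\mathrm{Hel}^2(P^{\otimes N},Q^{\otimes N})\le N\,\mathrm{Hel}^2(P,Q)$.

### A.1. Proofs of supporting lemmas

Let $\mathcal C$ be the set of critical points of $g$. It is uniformly separated, and $\mathcal V=g(\mathcal C)$ is finite. Put $D(u)=\min\{1,\mathrm{dist}(u,\mathcal C)\}$ and $\langle u\rangle=1+|u|$. Near a critical point $u_0$ of order $j$ we have $|g'(u)|\asymp|u-u_0|^{j-1}$. Assumption 3.1 gives, for each fixed $l\ge1$,

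$$|g'(u)|\ge cD(u)^{k-1},\qquad D(u)^{l-1}|g^{(l)}(u)|\le C|g'(u)|,\qquad|g^{(l)}(u)|\le C\langle u\rangle^C. \tag{7}$$

Let $U$ be Gaussian, with bounded mean and variance of order one. Its density is at most $Ce^{-cu^2}$, and at least $c$ on $[-1,1]$. Write $\|\cdot\|_{p|u}$ for the $L^p$ norm given $U=u$. If $\zeta$ is jointly Gaussian with $U$, the regression formula gives

$$\|\zeta\|_{p|u}\le C_p\langle u\rangle\|\zeta\|_2 . \tag{8}$$

Since $\nu>1$, we have $\|\phi(s)-\phi(s')\|_2\le C|s-s'|$. Conditioning on $\phi$ gives

$$\mathrm{KL}(P_\delta,P_{\delta'})\le C\sum_m\{\delta(s_m)-\delta'(s_m)\}^2. \tag{9}$$

Write $W=g(\phi)+\varepsilon$ and $Z=\Pi_wW$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$.

**Lemma A.1.** *There is $h_0>0$ with the following property. Let $1/M\le h\le h_0$ and $\ell,H\in[h,1]$. Let $\delta\in C^\infty(\mathbb R)$ be supported in an interval of length $4H$, with $\|\delta^{(j)}\|_\infty\le\Delta h^{-j}$ for $0\le j\le j_0=\lceil\nu+1/2\rceil$. Then*

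$$\mathrm{Hel}^2(P_\delta,P_0)\le C\Delta^2H\,(M\ell+h^{-2\nu-1}\ell^{3-2k}).$$

*For $h=\ell=w$, the right side is at most $C\Delta^2H/\tau^2$.*

*Proof.* We absorb $\delta$ into the random effect wherever $\phi$ is farther than about $\ell$ from $\mathcal C$, using a shift that depends only on values of $\phi$ to the left.

*Construction.* Choose a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\chi(x-l)=1$. Put

$$\tilde\phi(s)=\sum_l\chi(s/h-l)\,\phi\{(l-2)h\}.$$

This involves only nodes $(l-2)h$ in $(s-3h,s-h)$. Since $\sum_l\chi^{(j)}(x-l)=0$ for $j\ge1$,

$$\|\tilde\phi(s)-\phi(s)\|_2\le Ch,\qquad\|h^j\tilde\phi^{(j)}(s)\|_2\le Ch\quad(1\le j\le j_0).$$

For small $h_0$, the variance of $\tilde\phi(s)$ is of order one, so (8) applies with $U=\tilde\phi(s)$.

Fix $c_0\le1/2$ so that the $2c_0$-neighborhoods of the critical points are disjoint. Define

$$q(u)=\frac{1-\sum_{u_0\in\mathcal C}\psi\{(u-u_0)/(c_0\ell)\}}{g'(u)},\qquad v(s)=\delta(s)\,q\{\tilde\phi(s)\},$$

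with $q=0$ on $\mathcal C$. By (7), $|q^{(l)}(u)|\le C\{D(u)\vee\ell\}^{1-k-l}$.

*Size of the shift.* For $j\ge1$, the chain rule writes $h^j(q\circ\tilde\phi)^{(j)}$ as a sum of terms $q^{(l)}(\tilde\phi)\prod_{i=1}^lh^{j_i}\tilde\phi^{(j_i)}$ with $j_i\ge1$. Given $\tilde\phi(s)=u$, each term has $L^2$ norm at most $C\langle u\rangle^C\{D(u)\vee\ell\}^{1-k}$, by (8) and $h\le\ell$. Hence, for $0\le j\le j_0$,

$$E\{h^jv^{(j)}(s)\}^2\le C\Delta^2\int e^{-cu^2}\{D(u)\vee\ell\}^{2-2k}du\le C\Delta^2\ell^{3-2k}.$$

Since $(1+|\omega|)^{2\nu+1}\le h^{-2\nu-1}(1+h|\omega|)^{2j_0}$, Plancherel's identity gives

$$E\int\frac{|\hat v(\omega)|^2}{S(\omega)}\,d\omega\le C\Delta^2Hh^{-2\nu-1}\ell^{3-2k}, \tag{10}$$

where $\hat v$ is the Fourier transform of $v$.

*The unabsorbed part.* Given $\tilde\phi(s)=u$, put $X=|\phi(s)-u|$. Taylor's formula gives

$$|1-g'(\phi(s))q(u)|\le1\{D(u)\le\ell\}+|q(u)|\Big\{\sum_{l=2}^k|g^{(l)}(u)|X^{l-1}+C(\langle u\rangle+X)^CX^k\Big\}.$$

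Where $q(u)\ne0$ we have $D(u)\ge c_0\ell\ge c_0h$ and $|q(u)|\le1/|g'(u)|$. By (7) and (8), the second term has conditional $L^2$ norm at most $C\langle u\rangle^Ch/\{D(u)\vee\ell\}$. The second moment of the left side is therefore at most $C(\ell+h^2/\ell)\le C\ell$. Thus

$$\sum_mE\{\delta(s_m)-g'(\phi(s_m))v(s_m)\}^2\le C\Delta^2HM\ell. \tag{11}$$

*Entropy of the shift.* Let $T$ be the finite set consisting of the grid and all nodes within $3h$ of the support of $\delta$, in increasing order. The covariance matrix $\Sigma$ of $\phi_T$ is nonsingular because $S>0$. Write $\Sigma=GG^\top$ with $G$ lower triangular, so that $\xi=G^{-1}(\phi_T-\mu_T)$ is standard normal.

The $j$th coordinate of $G^{-1}v_T$ depends only on $\xi_1,\dots,\xi_{j-1}$. Given its predecessors, the $j$th coordinate of $\xi+\epsilon G^{-1}v_T$ is therefore normal with mean $\epsilon(G^{-1}v_T)_j$ and variance one. The chain rule for relative entropy gives

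$$\mathrm{KL}\{\mathrm{law}(\phi_T+\epsilon v_T),\mathrm{law}(\phi_T)\}=\tfrac12\epsilon^2E\,v_T^\top\Sigma^{-1}v_T .$$

By Fourier inversion and the Cauchy–Schwarz inequality,

$$v_T^\top\Sigma^{-1}v_T=\sup_{z\neq0}\frac{(z^\top v_T)^2}{z^\top\Sigma z}\le C\int\frac{|\hat v(\omega)|^2}{S(\omega)}\,d\omega. \tag{12}$$

*Conclusion.* Let $Q_\epsilon$ be the law of $g(\phi+\epsilon v)+\varepsilon$ on the grid. By data processing, $\epsilon^{-2}\mathrm{KL}(Q_\epsilon,P_0)$ is at most a constant times the right side of (10). Conditioning on $\phi$ gives

$$\mathrm{KL}(Q_\epsilon,P_{\epsilon\delta})\le C\sum_mE\{g(\phi+\epsilon v)-g(\phi)-\epsilon\delta\}^2(s_m).$$

Since $v$ is bounded, dominated convergence shows that this sum, divided by $\epsilon^2$, tends to the left side of (11) as $\epsilon\to0$. By the triangle inequality, $\limsup_{\epsilon\to0}\epsilon^{-2}\mathrm{Hel}^2(P_{\epsilon\delta},P_0)$ satisfies the asserted bound.

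Finally, $\{P_{x\delta}\}$ is a location family, so $\mathrm{Hel}(P_\delta,P_0)\le N\,\mathrm{Hel}(P_{\delta/N},P_0)$ for every positive integer $N$. Let $N\to\infty$. For $h=\ell=w$, use $Mw\asymp w^{-2a}\asymp\tau^{-2}$. $\square$

**Lemma A.2.** *Let $I$ be a cell of length $H\ge w$, and let $\delta$ be any function with $\sup_I|\delta|\le\Delta$. The laws of $Z+\Pi_w\delta$ and $Z$, restricted to $I$, have squared Hellinger distance at most $C\Delta^2H/\tau^2$.*

*Proof.* On each cell of length $w$ in $I$, let $\tilde\delta$ be a polynomial of degree at most $r$ times a rescaled copy of a fixed nonnegative smooth bump supported inside the cell. Choose the polynomial so that $\tilde\delta$ and $\delta$ have the same grid moments of orders $0,\dots,r$ on the cell. The normalized matrix of this linear system converges to a positive definite matrix as $Mw\to\infty$. Hence $\|\tilde\delta^{(j)}\|_\infty\le C\Delta w^{-j}$ for $j\le j_0$, and $\Pi_w\tilde\delta=\Pi_w\delta$ on $I$. Set $\tilde\delta=0$ outside $I$, and apply Lemma A.1 and data processing. $\square$

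From now on, conditional norms refer to $U=\phi(s)$.

**Lemma A.3.** *Put $\Gamma_h(u)=h^{k-1}+\sum_{l=1}^{k-1}|g^{(l)}(u)|h^{l-1}$. For dyadic $h\ge h_{\min}$,*

$$\|\Pi_hW(s)-g(u)\|_{2|u}\le C\langle u\rangle^C\{h^\nu\Gamma_h(u)+(Mh)^{-1/2}\}.$$

*Moreover, $\Gamma_h(u)\le C(|u|+h)^{k-1}$ for $|u|\le1$.*

*Proof.* In the spectral representation of $b$, keep the frequencies $|\omega|\le1/h$, and take the Taylor polynomial of degree $\lfloor\nu\rfloor$ at $s$ of the resulting process. Within distance $h$ of $s$, it approximates $b$ with mean squared error at most

$$C\int_{|\omega|\le1/h}|h\omega|^{2\lfloor\nu\rfloor+2}S(\omega)\,d\omega+\int_{|\omega|>1/h}S(\omega)\,d\omega\le Ch^{2\nu}.$$

Adding the Taylor polynomial of $\mu$ gives a polynomial $p$, jointly Gaussian with $\phi$, such that $\|\phi(s')-p(s')\|_2\le Ch^\nu$ for $|s'-s|\le h$.

Let $g_u$ be the Taylor polynomial of $g$ at $u$ of degree $\lceil a\rceil$, and put $X=|\phi(s')-u|+|p(s')-u|$. Then

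$$\begin{aligned}|g(\phi(s'))-g_u(p(s'))|\le{}&|\phi(s')-p(s')|\Big\{\sum_{l=1}^{k-1}|g^{(l)}(u)|X^{l-1}+C(\langle u\rangle+X)^CX^{k-1}\Big\}\\&+C(\langle u\rangle+X)^CX^{\lceil a\rceil+1}.\end{aligned}$$

By (8), every fixed conditional moment norm of $X$ is at most $C\langle u\rangle h$. Hölder's inequality bounds the conditional $L^2$ norm of the display by $C\langle u\rangle^Ch^\nu\Gamma_h(u)$.

The polynomial $g_u\circ p$ has degree at most $r$, so $\Pi_h$ reproduces it. Apply the last bound at $s'=s$ and at the grid points in (4). The noise contributes at most $C(Mh)^{-1/2}$. The final assertion follows from $|g^{(l)}(u)|\le C|u|^{k-l}$ for $|u|\le1$ and $l\le k$. $\square$

Let $\pi_I(\theta)$ be the probability that $Z-\theta$ is flat on $I$.

**Lemma A.4.** *For a sufficiently large constant $A$ and sufficiently small constants $H_0,\gamma>0$, the following hold for every cell $I$ of length $H\in[w,H_0]$.*

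*(i) With probability at least $cH$, the function $Z-\theta$ is flat on $I$ for every measurable $\theta$ with $\sup_I|\theta|\le t/2$.*

*(ii) For every measurable $\theta$,*
$$\pi_I(\theta)\le C\int_I\{1+\mathrm{dist}(\theta(s),\mathcal V)/t\}^{-\gamma}ds.$$

*(iii) For each fixed $A_2$, all $s$ and all $\ell\in[w,1]$, we have $\mathrm{pr}\{|Z(s)|\le A_2\ell^k\}\le C\ell$.*

*Proof.* (i) Since $\nu>1$, the process $\phi$ has a continuously differentiable version with $\|\phi'(s)-\phi'(s')\|_2\le C|s-s'|^c$. Let $\mathcal E=\{1\le\phi'\le4\text{ on }I\}$, and fix $s\in I$ and $|u|\le1$.

Stationarity of $b$ makes $\phi'(s)$ independent of $\phi(s)$, and $\mathrm{pr}\{2\le\phi'(s)\le3\}\ge c$. Given $\phi(s)=u$, the Gaussian process $\phi'-\phi'(s)$ has mean $O(H^c)$ on $I$, by (8). Conditioning does not increase its increment variances, so Dudley's bound shows that its expected supremum norm on $I$ is $O(H^c)$. Hence $\mathrm{pr}\{\mathcal E\mid\phi(s)=u\}\ge c_1>0$ when $H_0$ is small.

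For $|u|\le\eta\le w$, Lemma A.3 gives $\|Z(s)\|_{2|u}\le C\tau$. For large $A$, the conditional probability of $|Z(s)|>t/2$ is therefore at most $c_1/2$. Put

$$O=1_{\mathcal E}\,\mathrm{Leb}\{s\in I:|\phi(s)|\le\eta,\ |Z(s)|\le t/2\}.$$

Fubini's theorem gives $EO\ge c_2H\eta$. Also $O\le2\eta$, because $\phi'\ge1$ on $\mathcal E$. If $O>0$ then $|\phi(\inf I)|\le5H$, so $\mathrm{pr}(O>0)\le C_2H$. The constants $c_2,C_2$ do not depend on $A$, and

$$c_2H\eta\le C_2H\eta/A+2\eta\,\mathrm{pr}(O\ge\eta/A).$$

For $A\ge2C_2/c_2$ we obtain $\mathrm{pr}(O\ge\eta/A)\ge c_2H/4$, which proves (i).

(ii) Put $\Lambda(u)=\tau+w^\nu\Gamma_w(u)$ and

$$\Xi(z)=\int e^{-cu^2}\{1+|g(u)-z|/\Lambda(u)\}^{-2}du .$$

Lemma A.3 and Chebyshev's inequality give $\mathrm{pr}\{|Z(s)-g(U)|\ge|g(U)-z|/2\}\le C\Xi(z)$. Hence, for every $x>0$,

$$\mathrm{pr}\{|Z(s)-z|\le x\}\le\mathrm{pr}\{|g(U)-z|\le2x\}+C\Xi(z). \tag{13}$$

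For $x=t\le A\Lambda(u)$, the first term on the right is also at most $C\Xi(z)$. We claim that

$$\Xi(z)\le C\eta\big[\{1+\mathrm{dist}(z,\mathcal V)/\tau\}^{-1/2}+w^c\big]. \tag{14}$$

Within distance $w$ of a critical point $u_0$ of order $j$, we have $\Lambda(u)\le C\tau_j$, where $\tau_j=w^{\nu+j-1}$. Substitute $x=g(u)-g(u_0)$ on each side of $u_0$, and write $z'=z-g(u_0)$. Apart from the Gaussian weight, the contribution to $\Xi(z)$ is at most

$$C\int|x|^{1/j-1}(1+|x-z'|/\tau_j)^{-2}dx\le C\tau_j^{1/j}(1+|z'|/\tau_j)^{1/j-1}.$$

For $j=k$ this is bounded by the first term of (14). For $j<k$ it is at most $Cw^{1+(\nu-1)/j}\le C\eta w^c$.

Where $D(u)>w$, (7) gives $\Lambda(u)\le Cw^\nu|g'(u)|$. Within any unit interval, this region splits into at most $C\log(1/w)$ intervals on which $g'$ keeps its sign and varies by a bounded factor. Each contributes at most $Cw^\nu$. Moreover $w^\nu\log(1/w)\le C\eta w^c$, because $\nu>1+(\nu-1)/k$. Summing these bounds with the Gaussian weights proves (14).

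If $|z|\le1/\tau$, then $1+\mathrm{dist}(z,\mathcal V)/\tau\le Cw^{-2a}$. For small $\gamma\le1/2$, (13) and (14) therefore yield

$$\mathrm{pr}\{|Z(s)-z|\le t\}\le C\eta\{1+\mathrm{dist}(z,\mathcal V)/t\}^{-\gamma}. \tag{15}$$

If $|z|>1/\tau$, then $EZ(s)^2\le C$ bounds the left side by $Cz^{-2}\le C\eta(\tau/|z|)^{1/2}$, so (15) still holds. Integrate (15) over $I$ with $z=\theta(s)$, and apply Markov's inequality.

(iii) We have $\mathrm{pr}\{D(U)<\ell\}\le C\ell$. Elsewhere $|g'|\ge c\ell^{k-1}$, and $g$ has boundedly many monotone pieces in each unit interval. Hence $\mathrm{pr}\{|g(U)|\le2A_2\ell^k\}\le C\ell$. Now use (13) with $z=0$, together with $\Xi(0)\le C\eta\le C\ell$. $\square$

**Lemma A.5.** *The constants $N_0,H_0,A_1$ can be chosen so that the following holds for every cell $I\ni s_*$ of length $H\in[w,H_0]$. If $\hat\theta$ and $\hat\theta'$ come from two independent control batches of size $1/H$, then*
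$$\mathrm{pr}\{|\hat\theta(s_*)-\hat\theta'(s_*)|\le A_1\tau\}\ge c.$$

*Proof.* Write $N=1/H$, and let $\|\cdot\|$ be the supremum norm on $I$. The Remez inequality states that

$$\mathrm{Leb}\{s\in I:|\theta(s)|\le x\}\le4H(x/\|\theta\|)^{1/r}\qquad(0\ne\theta\in\mathcal P).$$

For $z\in\mathcal V$, apply it to $\theta-z$ with $x=(t\|\theta-z\|)^{1/2}$. Put $\gamma'=\min(\gamma,1/r)/2$ and $\mathcal F_R=\{\theta\in\mathcal P:\min_{z\in\mathcal V}\|\theta-z\|>Rt\}$. Lemma A.4(ii) gives, for $R\ge1$,

$$N\pi_I(\theta)\le C\sum_{z\in\mathcal V}(t/\|\theta-z\|)^{\gamma'}\qquad(\theta\in\mathcal F_R).$$

Choose an integer $N_0\ge(r+2)/\gamma'$, and reduce $H_0$ to a dyadic length at most $1/N_0$. A union bound gives $\mathrm{pr}(\theta\in\Theta)\le\{N\pi_I(\theta)\}^{N_0}$. Integrating over the $(r+1)$-dimensional space $\mathcal P$, we obtain

$$E\,\mathrm{vol}(\Theta\cap\mathcal F_R)\le Ct^{r+1}/R .$$

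The event of Lemma A.4(i) has probability at least $c/N$, with $c<1$. It occurs for at least $N_0$ subjects of the batch with probability at least $c_3=(1-c)(c/N_0)^{N_0}$. In that case $\Theta$ contains $\{\|\theta\|\le t/2\}$, whose volume is $c_4t^{r+1}$.

Choose $R$ so large that $\mathrm{pr}\{\mathrm{vol}(\Theta\cap\mathcal F_R)>c_4t^{r+1}/2\}\le c_3/2$. With probability at least $c_3/2$, the set $\Theta$ then has finite positive volume, at least half of which lies outside $\mathcal F_R$. Hence, for some $z\in\mathcal V$,

$$\mathrm{pr}\{|\hat\theta(s_*)-z|\le Rt\}\ge c_3/(4|\mathcal V|).$$

Independence gives the result with $A_1=2RA$. $\square$

**Lemma A.6.** *Let $\xi_1,\dots,\xi_B$ be independent with law $Q$. Suppose that $\mathrm{TV}(Q,Q_0)\le K_0B^{-1/2}$, where $Q_0$ is symmetric about zero and $Q_0[-\varsigma,\varsigma]\ge p_0>0$. The Huber estimate $\hat\xi$ at scale $\varsigma$ satisfies*

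$$\mathrm{pr}(|\hat\xi|>x)\le C\exp(-cBx^2/\varsigma^2)\qquad(0\le x\le\varsigma),$$

*where $c,C$ depend only on $p_0,K_0$. In particular, $E\min(|\hat\xi|,\varsigma)\le C\varsigma B^{-1/2}$.*

*Proof.* Symmetry and monotonicity give $E_{Q_0}\Psi_\varsigma(\xi-x)\le-p_0x$. Hence $E_Q\Psi_\varsigma(\xi-x)\le-p_0x/2$ when $x\ge8K_0\varsigma/(p_0B^{1/2})$. The event $\hat\xi>x$ implies $\sum_b\Psi_\varsigma(\xi_b-x)\ge0$, so Hoeffding's inequality applies. The lower tail is treated in the same way. For smaller $x$, enlarge $C$. $\square$

**Lemma A.7.** *Let $d\not\equiv0$ be continuous. There are a finite set of pairs $(I,R)$ and a constant $c>0$, depending on $d$, such that for all large $M$ and all $\rho>0$,*

$$\max_{(I,R)}|E_{\rho d}F_{I,R}-E_0F_{I,R}|\ge c\min(1,\rho/\tau).$$

*Proof.* After rescaling, $d(s_0)=\pm1$ for some $s_0$. We treat $d(s_0)=1$; the other case uses negative $R$. Let $I\ni s_0$ be a cell of fixed length $H\le H_0$, and put $o_I=\sup_I|d-1|$. We choose $I$ last, making $o_I$ small. By (4), we may assume $1/2\le\Pi_wd\le3/2$ on $I$.

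Put $\lambda=\rho/t$. Choose $\rho_0>0$ so that $\mathrm{dist}(z,\mathcal V)=|z|$ for $|z|\le2\rho_0$. There are three cases.

First, let $\rho\ge\rho_0$. Since $EZ(s)^2\le C$, we have

$$E_{\rho d}F_{I,0}-E_0F_{I,0}\ge E[\Phi\{Z(\inf I)+\rho_0/2\}-\Phi\{Z(\inf I)\}]\ge c .$$

Second, let $\rho<\rho_0$ and $\lambda\ge\lambda_0$. Lemma A.4 gives $E_0F_{I,1}\ge cH/2$ and $E_{\rho d}F_{I,1}\le CH(\lambda_0/2)^{-\gamma}$. For a large constant $\lambda_0\ge4$, independent of $I$, these differ by at least $cH/4$.

Third, let $\lambda<\lambda_0$. Write $E_\rho$ for expectation under the constant effect $\beta\equiv\rho$. For fixed $R>\lambda_0$ and large $M$,

$$\begin{aligned}R(E_\rho F_{I,R}-E_0F_{I,R})&=\int_{-\lambda}^0\pi_I(xt)\,dx-\int_{R-\lambda}^R\pi_I(xt)\,dx\\&\ge cH\min(\lambda,1/2)-CH\lambda(R-\lambda_0)^{-\gamma}.\end{aligned}$$

For a large $R$, independent of $I$, this is at least $c_5H\lambda$.

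It remains to replace $\rho$ by $\rho d$. For any laws $P,Q$,

$$|E_PF-E_QF|\le\mathrm{Hel}(P,Q)\,(2E_PF^2+2E_QF^2)^{1/2}.$$

By Lemma A.2 and translation invariance, the two laws of $\Pi_wy$ on $I$ have Hellinger distance at most $C\lambda o_IH^{1/2}$. By Lemma A.4(ii), $EF_{I,R}^2\le EF_{I,R}\le CH$ under both. Hence $|E_{\rho d}F_{I,R}-E_\rho F_{I,R}|\le Co_IH\lambda$. Choose $I$ so that $Co_I\le c_5/(2R)$. $\square$

### A.2. Proof of Theorem 3.1

The lower bound follows from Lemma A.7, since $0\le F_{I,R}\le1$ and $\mathrm{TV}\le\mathrm{Hel}$.

For the upper bound, extend $d$ to a Lipschitz function supported in $[-1,2]$, and mollify it at scale $w$. The result $d_w$ satisfies $\|d_w^{(j)}\|_\infty\le Cw^{-j}$ and $\|d-d_w\|_\infty\le Cw$. Lemma A.1 with $H=1$ gives $\mathrm{Hel}^2(P_{\rho d_w},P_0)\le C\rho^2Mw$. By (9), $\mathrm{Hel}^2(P_{\rho d},P_{\rho d_w})\le C\rho^2Mw^2$. The bound follows from $Mw\asymp\mathcal J_M$ and $\mathrm{Hel}^2\le2$.

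For fixed $M$, the family $\{P_{\rho d}\}$ consists of translates of a Gaussian convolution. Its densities are smooth and positive, and its Fisher information $\mathcal I$ is finite and constant in $\rho$. It is therefore differentiable in quadratic mean, and $\rho^{-2}\mathrm{Hel}^2(P_{\rho d},P_0)\to\mathcal I/4$ as $\rho\to0$. $\square$

### A.3. Proof of Theorem 3.2

(i) Under $H_0$ the groups have the same law. Hoeffding's inequality bounds the probability of the $j$th event in (6) by $\alpha_02^{-j}$, which proves the claim about the level.

Under the alternative, Lemma A.7 supplies an index $j$ in a fixed finite set for which $|E(\bar F_j^{(1)}-\bar F_j^{(0)})|\ge c\min(1,\rho/\tau)$. The standard deviation of this difference and its threshold are both $O(n^{-1/2})$. Since $n\min(1,\rho^2/\tau^2)\to\infty$, Chebyshev's inequality completes the proof.

(ii) The controls have the same law under both hypotheses. By Theorem 3.1, the total variation distance between the laws of the full data is at most $C(n\rho^2\mathcal J_M)^{1/2}\to0$. $\square$

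### A.4. Proof of Theorem 3.3

*Proof of (i).* If $0$ and $\delta$ belong to $\mathcal H(\alpha,L)$ and $n\,\mathrm{Hel}^2(P_\delta,P_0)\le1/4$, Le Cam's two-point argument applies. Under one of the two hypotheses, the error at $s$ is at least $|\delta(s)|/2$ with probability at least $1/4$.

A smooth bump of height $cM^{-\alpha}$ between adjacent grid points leaves the law of the data unchanged. This gives the term $M^{-\alpha}$, and covers the scales $h<1/M$ in $\mathcal R_{n,M}$.

For $1/M\le h\le1$, take $\delta(s)=\Delta\psi\{(s-1/2)/h\}$ with $\Delta=c_6\min\{h^\alpha,e(h)\}$. This belongs to $\mathcal H(\alpha,L)$ for small $c_6$. We claim that

$$\mathrm{Hel}^2(P_\delta,P_0)\le C\Delta^2Mh\,\ell(h).$$

If $\ell(h)=1$, use (9). If $h\ge w$, use Lemma A.1 with $(w,w,h)$ in place of $(h,\ell,H)$. In the remaining case, use that lemma with $(h,\ell(h),h)$, noting that $h^{-2\nu-1}\ell(h)^{3-2k}=M\ell(h)$.

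Thus $n\,\mathrm{Hel}^2(P_\delta,P_0)\le Cc_6^2\le1/4$ for small $c_6$. Taking the supremum over $h$ proves (i).

*Proof of (ii).* For large $n$ and $M$ we have $h_*<H_0$. The definition of $h_*$ and the relation $e(h)\asymp e(2h)$ give

$$h_*^\alpha\le C\mathcal R_{n,M},\qquad e(h)\le C\mathcal R_{n,M}\quad\text{for dyadic }h\in[h_*,H_0]. \tag{16}$$

They also give $H\ge c\max\{w,(nMw)^{-1/(2\alpha+1)}\}$. The condition $M=o(n^\vartheta)$ therefore implies $nH\to\infty$. All stochastic bounds below are uniform in $s_*$, $\beta$ and $\mathcal N$.

Consider the first step. If $H=w$, let $\beta^\circ=\Pi_w\beta$ on $I$ and $\delta=0$. If $H>w$, let $\beta^\circ$ be the Taylor polynomial of $\beta$ at $s_*$ and $\delta=\beta-\beta^\circ$; in this case $H^\alpha\le e(H)$. In both cases $\beta^\circ\in\mathcal P$, and a treated subject satisfies

$$\Pi_wy=\beta^\circ+Z+\Pi_w\delta\ \text{ on }I,\qquad\sup_I|\delta|\le C\tau(nH)^{-1/2}.$$

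Adding $\beta^\circ$ to every curve of a batch translates the law of $\hat\theta$ by $\beta^\circ$. Let $Q$ be the law of a paired difference minus $\beta^\circ(s_*)$. Let $Q_0$ be the law of the difference between two control batches, which is symmetric. Each batch has $1/H$ subjects, so Lemma A.2 gives

$$\mathrm{TV}(Q,Q_0)\le C\sup_I|\delta|/\tau\le C(nH)^{-1/2}.$$

There are $B\asymp nH\to\infty$ pairs. Lemmas A.5 and A.6 yield

$$\hat\beta_H-\beta^\circ(s_*)=O_p\{\tau(nH)^{-1/2}\}=O_p\{e(H)\}. \tag{17}$$

If $H>w$, then $\beta^\circ(s_*)=\beta(s_*)$, and (16) completes the proof.

Now let $H=w$, so that $nw\to\infty$. Put $\Delta=\Pi_w\beta(s_*)-\hat\beta_H$. Condition on the first step, and suppose that $|\Delta|\le K_1\tau(nw)^{-1/2}$. By (17), the limiting probability of this event can be made arbitrarily close to one by choosing $K_1$ large.

Fix a dyadic $h\in[h_*,w)$ and write $\ell=\ell(h)$. Then $\ell\ge w\ge2h$ and $h^\nu\ell^{k-1}\le(Mh)^{-1/2}$. Given $\phi(s_*)=u$ with $|u|\le\ell$, Lemma A.3 gives

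$$\|Z(s_*)\|_{2|u}\le C\ell^k,\qquad\|\nabla_hW\|_{2|u}\le C(Mh)^{-1/2}.$$

For large $A_2$, a control is therefore eligible and satisfies $|\nabla_hW|\le\varsigma_h/2$ with probability at least $c\ell$. By Lemma A.4(iii), it is eligible with probability at most $C\ell$. In a control batch of size $N=\lceil1/\ell\rceil$, the recorded value thus lies in $[-\varsigma_h/2,\varsigma_h/2]$ with probability at least

$$(c/C)\{1-(1-c\ell)^N\}\ge c'>0 .$$

The difference between two control batches consequently has a symmetric law $Q_0$ with $Q_0[-\varsigma_h,\varsigma_h]\ge(c')^2$.

For a treated subject, put $\delta(s)=\Delta\psi\{(s-s_*)/w\}$, which is constant on $I$. Then

$$\big(\Pi_wy(s_*)-\hat\beta_H,\ \nabla_hy-\nabla_h\beta\big)=\big(\Pi_w(W+\delta)(s_*),\ \nabla_h(W+\delta)\big).$$

Lemma A.1 gives $\mathrm{Hel}^2(P_\delta,P_0)\le C\Delta^2w/\tau^2\le CK_1^2/n$. The law of a paired difference minus $\nabla_h\beta$ is therefore within $CK_1(N/n)^{1/2}$ of $Q_0$ in total variation. There are $B\asymp n/N\asymp n\ell$ pairs. With constants depending on $K_1$, Lemma A.6 gives

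$$\mathrm{pr}(|\widehat\nabla_h-\nabla_h\beta|>\varsigma_h)\le C\exp\{-cn\ell(h)\},\qquad E\min(|\widehat\nabla_h-\nabla_h\beta|,\varsigma_h)\le Ce(h).$$

The probabilities sum to $o(1)$ over $h$. Indeed, $\ell(2^{-j}w)\ge\min(1,2^{cj}w)$, $nw\to\infty$, and there are $O(\log M)=O(\log n)$ scales. Markov's inequality now gives

$$\sum_h|\widehat\nabla_h-\nabla_h\beta|=O_p\Big\{\sum_he(h)\Big\}.$$

Let $w_1=M^{-1/(2\nu+1)}$. As a function of $h$, the quantity $e(h)^2$ is proportional to $h^{-1}$ on $(0,w_1]$ and to $h^{(2\nu+3-2k)/(2k-2)}$ on $[w_1,w]$. If $\nu\ne k-3/2$, the sum splits into two geometric series, so it is $O(\mathcal R_{n,M})$ by (16). If $\nu=k-3/2$, it is $O(\mathcal R_{n,M}\log M)$.

Finally, by (4) and polynomial reproduction,

$$\Pi_w\beta(s_*)+\sum_{h_*\le h<w}\nabla_h\beta=\Pi_{h_*}\beta(s_*)=\beta(s_*)+O(h_*^\alpha).$$

Together with (16) and (17), this proves (ii).

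*Proof of (iii).* On $[w,1]$ we have $e(h)\asymp(nMwh)^{-1/2}$. The supremum of $\min\{h^\alpha,e(h)\}$ over this range has order

$$\min\{(nMw^2)^{-1/2},(nMw)^{-\alpha/(2\alpha+1)}\},$$

which is the last term of (3). When $\nu\ge k-3/2$, both $h^\alpha$ and $e(h)$ are nondecreasing on $[w_1,w]$, so this range contributes nothing larger. The supremum over $(0,w_1]$ is at most $(nM)^{-\alpha/(2\alpha+1)}$. The full supremum is at least that large, because $e(h)\ge(nMh)^{-1/2}$ for all $h$. $\square$
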